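# Non-Clairvoyant Scheduling for Submodular Norms: Hidden Makespans Set the Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $n$ jobs with unknown and changing speed-up functions can be scheduled within a constant factor of the optimal flowtime, but only within $\Theta(\log n/\log\log n)$ of the optimal makespan. Robert and Schabanel, who proved the second fact, connected the two objectives through setflowtime. We ask which property of an objective makes it hard for a non-clairvoyant scheduler. We answer for all *submodular norms* of the weighted flowtimes. These include the $\ell_p$ norms, the mean over the slowest jobs, setflowtime with overlapping sets, and all sums of these.

Each such norm has an index $\kappa=O(\log n)$ which is, up to constants, the logarithm of the size of the largest makespan objective hidden in it. When all jobs arrive at time $0$, the best deterministic competitive ratio is $\Theta(\kappa/\log\kappa)$, for every submodular norm. Our main result allows arbitrary release dates: every submodular norm has a deterministic $(1+\varepsilon)$-speed $O(\varepsilon^{-7}\kappa^2\log^4(\kappa/\varepsilon))$-competitive scheduler. The exponent $2$ cannot be lowered. At any fixed speed below $2$, the maximum flowtime of some jobs plus the weighted flowtime of the others forces a deterministic ratio of $\Omega((\log n/\log\log n)^2)$.

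Our schedulers are given a bound on $\kappa$ and a positive lower bound on job durations. The latter does not enter the ratios. We do not bound their computation time.

## 1 Introduction

A non-clairvoyant scheduler learns nothing about the work of a job until the job completes [17]. In the model of Edmonds, Chinn, Brecht and Deng [7], it is also unaware of how well the job uses the processors it receives, and this may change as the job runs. When all jobs arrive together, sharing the processors evenly is nevertheless $(2+\sqrt3)$-competitive for flowtime [7]. Robert and Schabanel [20] showed that makespan is harder: the best ratio is $\Theta(\log n/\log\log n)$. They obtained the same order for setflowtime, the sum of the completion times of disjoint sets of at most $n$ jobs. Lindermayr, Liu and Megow [15] recently gave a tight logarithmic ratio for overlapping sets, in a model with known polyhedral constraints on the processing rates.

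With release dates, good ratios require extra resources [6, 13], and progress has come one objective at a time. The algorithm LAPS of Edmonds and Pruhs [9] is $(1+\varepsilon)$-speed $O_\varepsilon(1)$-competitive for flowtime. The $\ell_p$ norms were handled at speed $p+\varepsilon$ in [11], and at speed $1+\varepsilon$ in [8] with a ratio exponential in $p$. Maximum flowtime has deterministic ratio $\Theta_\varepsilon(\log n)$ at speed $1+\varepsilon$ [19]. Sets of jobs with precedence constraints were treated at speed $2+\varepsilon$ in [21]. Norms of flowtime on a single machine are studied in [2, 10]. The recent framework of Jäger, Lindermayr and Zondervan [12] allows very general resources, but its objective is linear. In other areas of optimization, whole classes of norms are now treated at once [4, 14, 18]. We know of no such result for jobs with unknown speed-up functions.

In this paper the objective is an arbitrary submodular norm $f$, in the sense of Patton, Russo and Singla [18], of the weighted flowtimes. We show that a single number $\kappa(f)$ governs its difficulty. For jobs released together, the best deterministic ratio is $\Theta(\kappa/\log\kappa)$ for each $f$ (Theorem 1). With release dates, speed $1+\varepsilon$ gives ratio $O_\varepsilon(\kappa^2\log^4\kappa)$ (Theorem 2). For fixed $\varepsilon$, this yields the following ratios. Here $\tilde O$ hides a power of the logarithm of its argument.

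| Function of the weighted flowtimes | $\kappa$ | Ratio with release dates |
|---|---|---|
| Mean of the largest 1% | $O(1)$ | $O(1)$ |
| $\ell_p$ norm | $O(p)$ | $\tilde O(p^2)$ |
| Sum of maxima over sets of size at most $d$, possibly overlapping | $O(\log 2d)$ | $\tilde O(\log^2 2d)$ |
| Any submodular norm | $O(\log n)$ | $\tilde O(\log^2 n)$ |

Every monotone symmetric norm on $\mathbb R^n$ is within a factor $2(\log n+1)$ of a submodular one [18, Lemma 2.5]. So every such norm, if known in advance, has ratio $\tilde O(\log^3 n)$.

The index is large exactly when $f$ contains an approximate copy of the makespan of many jobs (Fact 3). This gives a dichotomy for deterministic schedulers and weighted jobs. If the makespans hidden in a family of submodular norms have bounded size, then speed $1+\varepsilon$ gives a constant ratio. Otherwise no constant speed does. Within this class, the obstruction found in [20] is the only one.

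The square in Theorem 2 is necessary. Below speed $2$, adding a maximum flowtime term to a weighted flowtime term forces a deterministic ratio of $\log^{2-o(1)}n$, although the two terms separately allow $O(\log n)$ and $O(1)$. For a particular norm, a dedicated algorithm can do better than Theorem 2, as [19] shows.

Section 2 gives the model and the theorems. Section 3 turns the objective into a system of payments for delays. Section 4 settles the batch case, and Section 5 treats release dates.

## 2 Non-clairvoyant scheduling with a submodular norm

**The problem.** An instance consists of some of $n$ possible jobs. Job $j$ has a release date $r_j\ge0$, a weight $w_j>0$, and a finite sequence of phases. Each phase has an amount of work and a speed-up function $\Gamma$: with $\rho\ge0$ processors, its work decreases at rate $\Gamma(\rho)$. A schedule on $s$ processors gives the jobs piecewise continuous real allotments of sum at most $s$. A job is *alive* from its release to its completion, and its *flowtime* $F_j$ is the length of this interval. The cost of the schedule is $f(w_1F_1,\dots,w_nF_n)$, where absent jobs have coordinate $0$.

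**Speed-up functions.** As in [7, 20], $\Gamma(\rho)$ is non-decreasing, $\Gamma(\rho)/\rho$ is non-increasing, and $\Gamma$ is not identically zero. A phase is *sequential* if $\Gamma(\rho)=1$ for all $\rho\ge 0$, and *fully parallel* if $\Gamma(\rho)=\rho$.

**Submodular norms.** The norm $f$ is monotone on non-negative vectors and satisfies
$$f(y\vee y')+f(y\wedge y')\le f(y)+f(y')\qquad(y,y'\ge0),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Let $y^{(q)}$ be obtained from $y$ by keeping each coordinate independently with probability $q$ and zeroing the others. The *index* $\kappa(f)$ is the least integer $\kappa\ge2$ such that
$$\mathbb E\,f\big(y^{(2^{-\kappa})}\big)\le f(y)/2\qquad\text{for all }y\ge0 .$$
Sampling $\Lambda$ times in succession gives
$$\mathbb E\,f\big(y^{(2^{-\kappa\Lambda})}\big)\le 2^{-\Lambda}f(y).\tag{1}$$

The ratio $\mathbb Ef(y^{(q)})/f(y)$ is always at most $nq$. It is at most $q^{1/p}$ for $\ell_p$, at most $dq$ for sums of maxima over sets of size at most $d$, and at most $nq/m$ for the sum of the $m$ largest coordinates. This gives the middle column of the table. Logarithms are in base $2$.

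**Non-clairvoyant scheduling.** The scheduler sees each arrival with its weight, and each completion. It may evaluate $f$ on vectors supported by the jobs released so far. It knows $\kappa$, or an upper bound that then replaces $\kappa$ in the ratios. It is *$s$-speed $c$-competitive* if its cost on $s$ processors is at most $c$ times that of every schedule on one processor. Other numbers of processors reduce to this case by scaling.

We assume that a positive lower bound on job durations is known, and take it as the time unit. Thus all flowtimes $F^*_j$ on one processor are at least $1$. Without this assumption, our guarantees hold with $\max(F_j^*,1)$ in place of $F^*_j$.

Our two theorems are proved in Propositions 7, 8, 12 and 13. Their lower bounds hold even if the norm and the weights are announced in advance.

**Theorem 1 (Batch case).** *Let $f$ be a submodular norm of index $\kappa$, and let all jobs arrive at time $0$. There is a deterministic non-clairvoyant $1$-speed $O(\kappa/\log\kappa)$-competitive scheduler. For every fixed $s\ge1$ and suitable weights, every deterministic non-clairvoyant $s$-speed scheduler has ratio $\Omega(\kappa/\log\kappa)$.*

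**Theorem 2 (Main result).** *Let $f$ be a submodular norm of index $\kappa$, and let $0<\varepsilon\le1$. For arbitrary release dates, there is a deterministic non-clairvoyant $(1+\varepsilon)$-speed scheduler with competitive ratio*
$$O\big(\varepsilon^{-7}\kappa^2\log^4(\kappa/\varepsilon)\big).$$
*For every fixed $1\le s<2$, there are submodular norms with $n$ arbitrarily large and $\kappa=\Theta(\log n)$ for which every deterministic non-clairvoyant $s$-speed scheduler has ratio $\Omega((\kappa/\log\kappa)^2)$.*

To interpret the index, let $N(f)$ be the largest number of non-zero vectors $y^1,\dots,y^N\ge0$ with disjoint supports such that $f(y^i)\ge\frac14f(y^1+\dots+y^N)$ for all $i$. For such vectors and $t\ge 0$, the value $f(\sum_i t_iy^i)$ is proportional to $\max_it_i$ up to a factor $4$. We call this a *hidden makespan* of size $N$. Copies of $\ell_\infty^N$ play a similar role in the theory of cotype [16].

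**Fact 3.** $\;2^{\kappa-1}/3\le N(f)<2^{4\kappa}$.

**Proof.** The first inequality is trivial for $\kappa=2$. Otherwise some $y$ has $\mathbb Ef(y^{(1/K)})>f(y)/2$, where $K=2^{\kappa-1}$. Split its coordinates at random into $K$ parts. Each part has norm at least $f(y)/4$ with probability at least $1/3$, so some outcome has at least $K/3$ such parts.

For the second inequality, let $y=\sum_iy^i$. Let $u(S)$ be the norm of $y$ restricted to $S$, a monotone submodular set function. Sample $S$ with rate $1/N$. Submodularity gives
$$\sum_if(y^i)\le N\,u(S)+\sum_j\big(u(S\cup j)-u(S)\big).$$
The expectation of the last sum is $(N-1)\,\mathbb E\sum_j(u(S)-u(S\setminus j))\le N\,\mathbb Eu(S)$. Hence $\mathbb Eu(S)\ge f(y)/8$, and (1) forces $1/N>2^{-4\kappa}$. $\square$

**Example 1.** In our information model, Theorem 2 fails for general monotone norms. Release $m$ waves of $m$ fully parallel unit jobs, each wave after the previous one is finished. Let $j_t$ be the job of wave $t$ that the scheduler finishes last. Let $f(y)$ be the maximum of $y_{j_1}+\dots+y_{j_{t-1}}+y_j$ over all $t$ and all jobs $j$ of wave $t$. Its restriction to the first $t$ waves does not depend on $j_t,\dots,j_m$. The scheduler pays at least $m^2/s$, while serving $j_t$ first in each wave costs at most $2m$. The ratio is at least $\sqrt n/(2s)$.

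## 3 Non-clairvoyant scheduling reduces to buying delays

For the upper bounds we absorb the weights into $f$, which preserves submodularity and the index. We fix a schedule $\mathcal O$ on one processor, with flowtimes $F^*$.

The first lemma is the form in which we use the reduction to sequential and parallel work. That reduction is due to Edmonds [6] and was extended to all monotone objectives in [20].

**Lemma 4.** *In any schedule, the instants at which job $j$ is alive can be divided into* sequential *and* parallel *instants so that:*

1. *the sequential instants have total length at most $F^*_j$;*
2. *the processor time that $j$ receives at parallel instants is at most what it receives in $\mathcal O$.*

**Proof.** Consider a piece of work $dw$ with speed-up function $\Gamma$, executed with $\rho$ processors in the schedule and with $\rho^*$ in $\mathcal O$. If $\rho\ge\rho^*$, call its instants sequential. Their length is $dw/\Gamma(\rho)\le dw/\Gamma(\rho^*)$. Otherwise call them parallel. They consume processor time $\rho\,dw/\Gamma(\rho)\le\rho^*dw/\Gamma(\rho^*)$. Instants without progress have $\rho=0$, and we call them parallel. Integrating over the work of $j$ gives both claims. $\square$

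**Tickets.** A *ticket* is a pair $e=(j,k)$, where $j$ is a job and $k\ge0$ is an integer. Buying it will allow $j$ a flowtime proportional to $2^k$. For a finite set $S$ of tickets, put
$$a(S)_j=\max\{2^k:(j,k)\in S\},\qquad g(S)=f(a(S)),$$
with $\max\emptyset=0$. We have $a(S\cup S')=a(S)\vee a(S')$ and $a(S\cap S')\le a(S)\wedge a(S')$, so $g$ is monotone and submodular.

Our schedulers keep a state $x$, with a coordinate $x_e\in[0,1]$ for each ticket. It starts at $0$ and only increases. Let $G(x)$ be the expectation of $g(S)$ when $S$ contains each $e$ independently with probability $x_e$. This is the multilinear extension of $g$ [3]. The *marginal* of $e$ is
$$m_e(x)=\partial G/\partial x_e=\mathbb E\,[g(S\cup e)-g(S\setminus e)].$$
It is non-negative, and by submodularity it does not increase when $x$ increases.

As $x$ moves, ticket $e$ *pays* $\int m_e\,dx_e$, as in Aumann–Shapley cost sharing [1]. Jumps of $x$ are traversed linearly. The payments sum to the increase of $G$, which we call the *cost* of the move.

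**Bundles.** Each scheduler has an integer parameter $\Lambda$. We put
$$\lambda=\kappa\Lambda,\qquad q=2^{-\lambda}.$$
Tickets are *issued* in disjoint *bundles*, by raising their coordinates from $0$ to $q$. A ticket is *bought* when its coordinate reaches $1$. It is *pending* if it is issued and not bought, and its job is alive. The *value* $W_B$ of a bundle $B$ is the sum of the marginals of its pending tickets. Let $W_B^0$ be the value just after the issue. From then on the value never increases.

For the analysis, given a parameter $L\ge1$, call $(j,k)$ *legitimate* if $2^k<LF^*_j$, and *overdue* otherwise.

We may analyze the schedulers as if all jobs complete. Indeed, we can declare all remaining jobs complete at an arbitrarily late time, which preserves Lemma 4. The bounds below do not depend on that time, so they imply that the jobs do complete. Let $V$ be the finite set of issued tickets, $V_1$ the set of bought tickets, and $G_{\rm end}$ the final value of $G$. Note that $g(V_1)\le G_{\rm end}$.

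**Lemma 5.**

1. *Buying the pending tickets of a bundle costs at most its current value.*
2. *The legitimate tickets pay at most $L\,f(F^*)$ in total.*
3. *The total cost $Z$ of the issues satisfies $\sum_BqW_B^0\le Z\le2^{1-\Lambda}g(V)$.*

**Proof.** Item 1 and the first inequality of item 3 hold because marginals do not increase.

Let $O\subseteq V$ be the set of legitimate tickets, and let $x_O$ be $x$ with all other coordinates zeroed. Since $m_e(x)\le m_e(x_O)$, the tickets of $O$ pay at most the total increase of $G(x_O)$. This is at most $g(O)\le f(LF^*)$, which proves item 2.

Similarly, $m_e(x)\le m_e(x\wedge q\mathbf 1)$, and $x\wedge q\mathbf 1$ moves only during issues. Hence $Z\le G(q\mathbf 1_V)$. Let $V^i$ consist of the tickets $(j,k)\in V$ with $2^k=2^{-i}a(V)_j$. It contains at most one ticket per job. The triangle inequality and (1) give
$$G(q\mathbf 1_V)\le\sum_{i\ge0}G(q\mathbf 1_{V^i})\le2^{-\Lambda}\sum_{i\ge0}g(V^i)\le2^{-\Lambda}\sum_{i\ge0}2^{-i}g(V).\qquad\square$$

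It remains to ensure that each ticket stops being pending in time, and that the total cost is not much more than $Z$ plus the legitimate payments.

## 4 The batch case

In this section all jobs arrive at time $0$.

### 4.1 The Probe algorithm

Set
$$\Lambda=6,\qquad L=1,\qquad H=\lceil\lambda^{1/3}\rceil,\qquad h=\lceil\lambda/\log H\rceil+4H^2=O(\kappa/\log\kappa).$$
Probe works in rounds $k=0,1,\dots$ Round $k$ starts by issuing one bundle, made of the tickets $(j,k)$ of all alive jobs. Let $x$ be the resulting state and $W^0$ the value of the bundle. The round has three stages, each made of $2h$ steps of length $2^{k+1}$.

**Tests.** A *test with budget $b$* lasts one stage and uses $1/H$ processors. It works on a private copy $z$ of $x$, and it computes marginals, pending tickets and the value from $z$.

Let $W$ be the value at the start of a step. The test splits its processors among the jobs of the pending tickets in proportion to their marginals, and idles if $W=0$. It keeps these shares throughout the step. At the end of the step it raises the pending coordinates of $z$ at a common rate, until one of the following holds:

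- the value is at most $W/H$, in which case the step is *shrinking*;
- the value still exceeds $W/H$ and the raise has cost $b/h$, in which case the step is *paying*.

The test *succeeds* if at least $h$ of its steps are shrinking, and *fails* otherwise. Its raises cost at most $2b$ in total.

**Search.** Let $b_i=2^iqW^0$ for $0\le i\le H^3$. By convention, index $0$ fails and index $H^3$ succeeds. Each stage cuts the current range of indices into $H$ equal parts and tests the budgets of the $H-1$ interior indices simultaneously. It keeps a part whose lower end fails and whose upper end succeeds.

After three stages, Probe has an index $i$ that fails while $i+1$ succeeds. It applies to $x$ the raises made by test $i$, if $i\geq 1$. It then buys all pending tickets, and the round ends.

### 4.2 Analysis of Probe

**Lemma 6.** *Apart from the issue, a round costs at most $7qW^0$ plus $28$ times the payments of its legitimate tickets.*

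**Proof.** We first show that the round costs at most $7b_i$. If $i+1<H^3$, test $i+1$ ends with value at most $H^{-h}W^0\le b_0$. By Lemma 5(1), starting from $x$, the tickets of the jobs alive at the end of the round can be bought at cost at most $2b_{i+1}+b_0\le5b_i$. If $i+1=H^3$, the same bound holds because $W^0\le b_{H^3}$. By submodularity this purchase is no more expensive after the raises of test $i$, which cost at most $2b_i$.

This proves the lemma if $i=0$. Otherwise it suffices to show that legitimate tickets pay at least $b_i/4$ in test $i$.

Consider a step of that test with initial value $W$. Take the overdue pending tickets whose jobs survive the step, and call the step *spoiled* if their initial marginals sum to more than $W/(2H)$. By Lemma 4, each of these jobs spends at least $2^k$ time units of the step at parallel instants. So in a spoiled step they receive more than $2^k/(2H^2)$ processor time at parallel instants. But $\mathcal O$ completes all jobs with an overdue ticket $(j,k)$ by time $2^k$. By Lemma 4 again, fewer than $2H^2\le h/2$ steps are spoiled.

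Since the test fails, it has at least $h/2$ paying steps that are not spoiled. Throughout the raise of such a step, the value exceeds $W/H$, and overdue tickets contribute at most $W/(2H)$ to it. Hence legitimate tickets pay at least $b_i/(2h)$ in each of these steps. $\square$

**Proposition 7.** *Probe is $O(\kappa/\log\kappa)$-competitive.*

**Proof.** A ticket $(j,k)$ with $k\ge1$ is issued only if $(j,k-1)$ was bought. So $a(V)\le2a(V_1)+F^*$, and $g(V)\le2G_{\rm end}+f(F^*)$. Lemmas 5 and 6 give
$$G_{\rm end}\le8Z+28f(F^*)\le\tfrac14\big(2G_{\rm end}+f(F^*)\big)+28f(F^*).$$
Thus $G_{\rm end}\le57f(F^*)$ and $g(V)\le115f(F^*)$. Round $k$ ends before time $24h\,2^k$, so $F\le24h\,a(V)$. Therefore $f(F)=O(h)\,f(F^*)$. $\square$

### 4.3 Probe is optimal up to a constant factor for every norm

Both of our lower bounds adapt the makespan adversary of [20]. Time is cut into steps of equal length. A job has a fully parallel phase, whose work is at first *undecided*, followed by a sequential phase as long as one step.

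Put $\eta=1/(2n)$. To *dismiss* a job at the end of a step is to fix its parallel work at $\eta$ plus the processor time it received *before* that step. To *settle* a job is to fix its parallel work at $\eta$ plus all the processor time it has received. In both cases the job has not yet completed, so the decision agrees with everything the scheduler has seen.

**Proposition 8.** *Let $\kappa\ge3$, and let the integer $h\geq 1$ satisfy $(sh)^h\le2^{\kappa-1}$. There are weights for which every deterministic non-clairvoyant $s$-speed scheduler has ratio at least $h/6$ on jobs released at time $0$.*

**Proof.** Let $\theta=1/(sh)$. By the minimality of $\kappa$, some $y\geq 0$ has $\mathbb Ef(y^{(\theta^h)})>f(y)/2$. Release the jobs in the support of $y$ with weights $y$, and use $h$ steps of length $1$. At the end of each step, keep each undecided job independently with probability $\theta$, and dismiss the others. Finally settle the jobs that remain.

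The settled jobs have flowtime at least $h$. The expected cost of the scheduler is therefore at least $hf(y)/2$.

The processor time of a step becomes parallel work only for the jobs kept at its end. So the expected total parallel work is at most $hs\theta+n\eta\le2$. Doing this work first completes every job within one further time unit. The expected optimum is thus at most $3f(y)$, and some outcome has ratio at least $h/6$. $\square$

For fixed $s$ and large $\kappa$ we can take $h=\Omega(\kappa/\log\kappa)$. For bounded $\kappa$, a single sequential job gives ratio $1$. This completes the proof of Theorem 1.

## 5 Scheduling with release dates

### 5.1 The Bid algorithm

Bundles of many time scales now compete for the processors. They will bid for service, and the bids will be spent on their own tickets. The weighted form [5] of LAPS [9] arbitrates between the bids. We will show that the spending is then covered by legitimate payments, except for a small fraction of the total offered.

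The offers must therefore stay proportional to what is really spent. Bid starts with tiny offers, doubles them after a failure, and lowers them slowly after a success. A bundle that fails is tried again later. Retries are kept sparse, so that postponed work cannot pile up.

**Parameters.** Put $\beta=\varepsilon/8$, $\delta=\varepsilon/14$, $L=2\lambda$, and
$$M=\lceil2\Lambda/\delta\rceil,\qquad C=M\lceil2^{16}\varepsilon^{-3}\rceil+1,\qquad R=8M\lambda+1,\qquad D=CR+2 .$$
Then $D=O(\varepsilon^{-5}\kappa\Lambda^3)$. Let $\Lambda$ be the least positive integer with $2^\Lambda\ge40D$. It satisfies $\Lambda=O(\log(\kappa/\varepsilon))$.

**Rounds and threads.** For each *scale* $\sigma=2^k$, $k\ge0$, and each integer $m\ge2$, *round* $(k,m)$ is the interval $[m\sigma,(m+C)\sigma)$. Its bundle consists of the tickets $(j,k)$ of the jobs released in $[(m-2)\sigma,(m-1)\sigma)$ that are alive at time $m\sigma$.

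The rounds with the same $k$ and the same value of $m$ modulo $C$ form a *thread*. They follow one another without overlap. Round $(k,m)$ is a *retry round* if $M$ divides $m$. Since $C\equiv1\pmod M$, every $M$-th round of a thread is a retry round. Each thread has a *price*, initially $0$.

**Closing.** To *close* a bundle is to buy its pending tickets. A bundle $B$ is closed as soon as $W_B\le qW_B^0$. If it is still open after $R$ rounds of its thread, counting its own, it *expires* and is closed then.

**Tasks.** At the start of a round, Bid does the following.

1. It issues the bundle $B$ of the round and adds $qW^0_B$ to the price of the thread. The result $P$ is the price of the round.
2. If $B$ is open, it launches a *fresh task* for $B$.
3. In a retry round, it launches a *retry task* for the most recent open bundle among the earlier bundles of the thread, if there is one.

Each of these tasks $v$ has the constant *bid* $b_v=P/(C\sigma)$. It is active until its bundle is closed or the round ends. While active, it raises the pending coordinates of its bundle $B$ at the common rate $b_v/W_B$. So the task costs $b_v$ per unit of time, and ticket $e$ pays the fraction $m_e/W_B$ of this.

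A round *fails* if the bundle of one of its tasks is still open when the round ends, before any expiry. Otherwise it *succeeds*. The price of the thread is multiplied by $2$ after a failure, and by $1-\frac1{8M}$ after a success.

**Processors.** Order the tasks by launch time, with ties broken once and for all. Let $b(t)$ be the total bid of the active tasks. Lay their bids end to end on $[0,b(t)]$, latest task first. Share the $1+\varepsilon$ processors among the tasks in proportion to the parts of their bids that lie in $[0,\beta b(t)]$. A task for $B$ passes the fraction $m_e/W_B$ of its share to the job of each pending ticket $e$. A job may receive processors from several tasks.

An open bundle has $W_B>qW^0_B>0$, and only finitely many events occur in bounded time. So the process is well defined.

### 5.2 Competitiveness of Bid

Let $Y=\int b(t)\,dt$ be the total cost of the tasks, and let $\Pi$ be the sum of the prices of all rounds.

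**Lemma 9.** *We have $\Pi\le9M(Y+Z)$, and the expiries cost at most $Y+Z$ in total.*

**Proof.** A failed round of price $P$ has a task that ran for time $C\sigma$ and so cost $P$. Hence the prices of the failed rounds sum to at most $Y$. By Lemma 5(3), all price increases together then amount to at most $Y+Z$. A successful round of price $P$ lowers the price by $P/(8M)$, and prices stay non-negative. So the prices of the successful rounds sum to at most $8M(Y+Z)$. This proves the first claim.

Suppose that $B$ expires. Consider the $R$ rounds of its thread that begin with its own, and let $\phi$ of them fail. The first one fails, and exactly $8\lambda$ of the others are retry rounds. As $B$ is open, each of these retries a bundle issued in one of the $R$ rounds. The round that issued this bundle has failed. A successful retry round closes its bundle, so at most $\phi$ retry rounds succeed. At most $\phi$ of them fail. Hence $\phi\ge4\lambda$.

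The next round of the thread therefore has price
$$P\ge qW_B^0\cdot2^{4\lambda}\Big(1-\frac1{8M}\Big)^{8M\lambda}\ge qW^0_B\,2^{2\lambda}=W_B^0/q .$$
By Lemma 5(1), the expiry costs at most $W_B^0\le qP$. Distinct expiries correspond to distinct rounds, so together they cost at most $q\Pi$. This is at most $Y+Z$, since $1/q\ge40D\ge9M$. $\square$

For an active task $v$ of scale $\sigma_v$, define its *waste* $\omega_v(t)\in[0,1]$ as follows. It is $1$ during the first $\sigma_v/\delta$ time units of the task. Afterwards it is the fraction of the bundle's value carried by tickets that are legitimate or whose job is at a sequential instant.

Call the remaining fraction $1-\omega_v(t)$ of the task's processors *useful*. Useful processors go through overdue tickets to jobs at parallel instants.

**Lemma 10.** *During any closed interval of length $T$, the tasks launched in that interval receive at most $(1+\varepsilon/2)T$ useful processor time.*

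**Proof.** Let the interval be $[t_1,t_2]$. Only tasks of scale $\sigma\le\delta T$ contribute, by the definition of waste. If a job has an overdue ticket in the bundle of round $(k,m)$, then $\mathcal O$ executes it entirely within $[(m-2)\sigma,m\sigma]$. This window ends no later than the launch of any task for the bundle. It starts $2\sigma$ before the launch of the fresh task, and at most $D\sigma$ before the launch of a retry task.

First take the fresh tasks, together with the retry tasks that have $D\sigma\le2\delta T$. Their windows lie in $[t_1-2\delta T,t_2]$. By Lemma 4, they receive at most $(1+2\delta)T$ useful processor time altogether.

The other tasks are retries with $2\delta T/D<\sigma\le\delta T$. There are at most $\log D\le\Lambda$ such scales, and these scales sum to at most $2\delta T$. At scale $\sigma$, at most $T/(M\sigma)+1$ retries are launched in the interval. By Lemma 4, each receives at most $2\sigma$ useful processor time. Their total is at most $2\Lambda T/M+4\delta T\le5\delta T$.

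The two bounds add up to $(1+7\delta)T=(1+\varepsilon/2)T$. $\square$

**Lemma 11.** $\;Y\le128\,\varepsilon^{-2}L\,f(F^*)+Z$.

**Proof.** Let $X(t)=\sum_vb_v\omega_v(t)$, summed over the active tasks. Task $v$ receives at most $(1+\varepsilon)b_v/(\beta b(t))$ processors. So whenever $b(t)>0$, the amount $U(t)$ of useful processors satisfies
$$U(t)\ge(1+\varepsilon)\Big(1-\frac{X(t)}{\beta b(t)}\Big).\tag{2}$$

Say that an active task $u$ is *covered* when no task before it in launch order receives processors. The covered tasks have total bid at least $(1-\beta)b(t)$. By Lemma 10, the integral of $U$ over the times at which $u$ is covered is at most $1+\varepsilon/2$ times the duration of $u$. Multiplying by $b_u$ and summing over $u$ gives
$$(1-\beta)\int b(t)U(t)\,dt\le(1+\varepsilon/2)\,Y .$$
Insert (2) and use $1+3\varepsilon/4\le(1-\beta)(1+\varepsilon)\le2$. We obtain
$$Y\le64\,\varepsilon^{-2}\int X(t)\,dt.\tag{3}$$

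There are three sources of waste.

*Legitimate tickets.* Their contribution to $\int X$ is at most what they pay. This is at most $Lf(F^*)$ by Lemma 5(2).

*Initial periods.* The first $\sigma_v/\delta$ time units of task $v$ contribute at most $b_v\sigma_v/\delta$.

*Overdue tickets at sequential instants.* While $v$ is active, the value of its bundle is non-increasing and lies in $(qW^0_B,W^0_B]$. Split the life of $v$ into at most $\lambda$ intervals, in each of which the value stays in some range $(W/2,W]$. The job of an overdue ticket has sequential instants of total length at most $\sigma_v/L$, and marginals do not increase. So over one interval, the fraction of the value carried by such tickets integrates to at most $(2/W)\cdot W\cdot\sigma_v/L$. The contribution of $v$ is at most $b_v\cdot2\lambda\sigma_v/L=b_v\sigma_v$.

A round of price $P$ has at most two tasks, each with $b_v\sigma_v=P/C$. Also $1/\delta+1\le15/\varepsilon$. With Lemma 9, this gives
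$$\int X(t)\,dt\le Lf(F^*)+\frac{30\,\Pi}{\varepsilon C}\le Lf(F^*)+\frac{270M}{\varepsilon C}(Y+Z).$$
Since $C\ge2^{16}M\varepsilon^{-3}$, inequality (3) yields $Y\le64\varepsilon^{-2}Lf(F^*)+(Y+Z)/2$. The lemma follows. $\square$

**Proposition 12.** *Bid is $(1+\varepsilon)$-speed $O(\varepsilon^{-7}\kappa^2\log^4(\kappa/\varepsilon))$-competitive.*

**Proof.** The issues cost $Z$, the tasks cost $Y$, and the expiries cost at most $Y+Z$. The other closings cost at most $\sum_BqW^0_B\le Z$. By Lemma 11,
$$G_{\rm end}\le2Y+3Z\le256\,\varepsilon^{-2}Lf(F^*)+5Z .$$
A ticket $(j,k)$ is issued only if $F_j\ge2^k$. So $g(V)\le f(F)$, and Lemma 5(3) gives $Z\le f(F)/(20D)$.

If $F_j>D2^k$, then $(j,k)$ is issued, and $j$ is still alive when its bundle is closed. Hence $(j,k)$ is bought. Taking the largest such $k$ gives $F_j\le2D\,a(V_1)_j$. If there is no such $k$, then $F_j\le D\le DF^*_j$. Therefore
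$$f(F)\le2D\,G_{\rm end}+Df(F^*)\le\big(512\,\varepsilon^{-2}L+1\big)Df(F^*)+\tfrac12f(F).$$
The competitive ratio is $O(\varepsilon^{-2}LD)=O(\varepsilon^{-7}\kappa^2\Lambda^4)$. $\square$

### 5.3 The exponent 2 is optimal

Bid loses one factor $\kappa$ to sequential phases, and another to the search for a price. The next construction forces both losses at once.

**Proposition 13.** *Fix $1\le s<2$. For arbitrarily large $n$, the jobs can be colored red and blue so that the submodular norm*
$$f(y)=\max_{j\text{ red}}y_j+\sum_{j\text{ blue}}y_j$$
*has index $\Theta(\log n)$, and every deterministic non-clairvoyant $s$-speed scheduler has ratio $\Omega((\log n/\log\log n)^2)$ for suitable weights.*

**Proof.** Let $h\ge2$ be an integer. Put $\theta=1-s/2$, $H=4h^3$, and $c_i=H^{i-h-1}/h$.

*The instance.* It is a sequence of *episodes*. An episode has at most $h$ *periods*, and a period has $h$ steps of length $h$. The following happens in period $i$ of an episode.

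- At the start of each time unit, a blue job arrives with weight $c_i$ and one unit of fully parallel work.
- At the start of each step, a group of $H^h$ red jobs of weight $1$ arrives. They are undecided, as in Section 4.3.
- At the end of each step, in each group of the period, we keep the fraction $1/H$ of the undecided jobs that received the least during the step. We dismiss the others.

The period is *generous* if its blue jobs receive at least $(1-\theta)h^2$ processor time during it. At its end, each of its groups still has an undecided job. We settle all these jobs. If the period is generous, we also add a *surplus* of $h$ units of parallel work to one settled job in each group.

A period that is not generous ends the episode, which is then *aborted*. An episode with $h$ generous periods is *complete*. A new episode starts once the scheduler and the schedule described below have both finished all earlier jobs. We stop after the first complete episode, or after $H^h$ aborted ones.

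Thus $n=H^h\cdot h\,(h^2+hH^h)$ possible jobs suffice, and $h=\Theta(\log n/\log\log n)$. Sampling the indicator vector of the red jobs shows that $\kappa=\Theta(\log n)$.

Let $A$ be the sum of $h^2c_i$ over the aborted episodes, where $i$ is the last period of the episode. If no episode is complete, then $A\ge H^hh^2c_1=h$.

*Cost of the scheduler.* When period $i$ aborts an episode, more than $\theta h^2$ units of its blue work remain. Blue jobs have unit size, so $t$ time units later at least $\theta h^2-2t$ of them are alive. They cost at least $c_i\theta^2h^4/4$. The total blue cost is thus at least $\theta^2h^2A/4$.

During a complete episode, red jobs receive at most $(s-1+\theta)h^3=(1-\theta)h^3$ processor time, while the surpluses amount to $h^3$. So at least $\theta h^3$ units of red parallel work remain at its end, and some red job has flowtime at least $\theta h^3/2$.

Whether or not an episode is complete, the scheduler pays at least $\theta^2h^2(A+h)/8$.

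*Cost of the optimum.* Apart from the surpluses, the red parallel work of an episode is at most $2h^3/H+n\eta\le1$. On one processor, give first priority to red parallel work, second priority to the blue jobs of an aborting period, and last priority to the other blue jobs. Serve each class in order of arrival.

If the red parallel work consisted only of surpluses, each surplus would be done within the step in which its group arrives. Each blue job of an aborting period would be done within one time unit. The rest of the red work delays these completions by at most $1$. So red flowtimes are at most $2h+1\le3h$, and the blue jobs of an aborting period $i$ cost at most $2h^2c_i$.

An episode contains at most $3h^3$ units of parallel work, which bounds every blue flowtime. So for $i\le h+1$, the blue jobs of the periods before $i$ cost at most
$$\sum_{i'<i}3h^5c_{i'}\le\frac{3h^5c_i}{H-1}\le h^2c_i .$$
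Hence the blue jobs cost at most $3A$ over the aborted episodes, and at most $h^2c_{h+1}=h$ in a complete episode. The optimum is at most $4(A+h)$.

The ratio is at least $\theta^2h^2/32$. This completes the proof of Theorem 2. $\square$
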